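# THE GAP BETWEEN CONSTANT SIZE SIGMOID CIRCUITS AND BOOLEAN THRESHOLD CIRCUITS OF EVERY FIXED DEPTH

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

The gates of a feedforward neural net apply a function $\gamma:\mathbb R\to\mathbb R$ to an affine combination of their inputs. Such a net is called a $\gamma$-circuit. The heaviside function gives boolean threshold circuits, and $\sigma(x)=1/(1+e^{-x})$ gives sigmoid circuits. The size of a circuit is its number of gates, and wires may skip levels. We ask how many boolean threshold gates are needed to replace a constant number of sigmoid gates, when the sigmoid circuit is *robust*: its weights are polynomially bounded, and its outputs on accepted and rejected inputs are an inverse polynomial apart.

Maass, Schnitger and Sontag [MSS] proved that no constant number suffices in depth 2. The XOR of two majorities has a robust sigmoid circuit with 5 gates, but on $N$ inputs it requires $\Omega(\log\log N/\log\log\log N)$ boolean threshold gates in depth 2. DasGupta and Schnitger [DS] showed that unary squaring is computed by two sigmoid gates and requires $\Omega(\log N)$ boolean threshold gates in any depth. To our knowledge this is still the best published lower bound for a function with constant size sigmoid circuits, even in depth 2. The separations of Koiran [Ko] and of Li, Reichman, Williams and Wu [LRWW] use sigmoid circuits with $N^{\Omega(1)}$ gates, and they either count wires or give up robustness.

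We raise the lower bound from logarithmic to polynomial, and we determine the optimal exponent for every depth. An explicit function of $N$ bits is computed by **two** sigmoid gates with weights $O(1)$ and inverse polynomial separation (Theorem 1). For **every** $d\ge2$, boolean threshold circuits of depth $d$ with arbitrary real weights need

$$\Omega\big(N^{1/(d-1)}/\log^{9}N\big)$$

gates for it (Theorem 2). The same holds for ReLU nets. Conversely, every robust sigmoid circuit of constant size can be simulated in any fixed depth $d\ge 2$ by $N^{1/(d-1)+o(1)}$ boolean threshold gates (Theorem 3). So no other function gives a larger exponent.

The function is a compressed form of the squaring function of [DS]. We use the smoothness assumption of [DS], which is somewhat stronger than that of [MSS] and is satisfied by $\sigma$.

The lower bound removes one level at a time, as in [IPS]. Its first ingredient produces an input that lies far from the thresholds of many gates at once. This is related to the problem of slicing all edges of the $n$-cube by hyperplanes. For that problem Xie [X] recently proved the lower bound $n^{1-o(1)}$, and Wang and Zhang (see [ZL]) proved $\Omega(n/\log n)$. Zhou and Li [ZL] used the latter to show that parity needs $\tilde\Omega(n^{2/(3d-4)})$ gates in depth $d$. Parity cannot serve as our witness, since it is also hard for robust sigmoid circuits [SRK2]. Our function, unlike parity, becomes constant under most restrictions that leave few variables free. The second ingredient therefore keeps the restriction on the decision boundary, by moving along a generic tangent of a parabola.

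We use the output convention of [MSS]. Logarithms are to base 2 unless indicated.

**Definition 1** *A $\gamma$-circuit $C$ computes a boolean function $f$ with separation $\varepsilon$ if, for some $t_C\in\mathbb R$, its output is at least $t_C+\varepsilon$ on $f^{-1}(1)$ and at most $t_C-\varepsilon$ on $f^{-1}(0)$.*

## 2 SIGMOID CIRCUITS FOR THE SQUARE OF A SUM

A *numeral with $k$ digits* consists of $3k$ bits $u_b,u'_b,u''_b$ ($0\le b<k$). These bits have the *place values* $2^b,2^b,-2^b$, and the value of the numeral is $\sum_b2^b(u_b+u'_b-u''_b)$.

**Definition 2** *Let $n=2^\nu$ with $\nu\ge1$. The input of $Q_n$ consists of $n$ groups. Each group contains an $x$-numeral with $3\nu$ digits and a $y$-numeral with $7\nu$ digits. Let $X$ be the sum of all $x$-numerals and $Y$ the sum of all $y$-numerals. Then*

$$Q_n=1\iff X^2\ge Y .$$

Thus $Q_n$ has $N=30n\log n$ input bits, and $|X|\le2n^4$, $|Y|\le2n^8$. Consider the following property of $\gamma$.

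(S) *On some open interval, $\gamma$ is three times continuously differentiable and not affine.*

The next construction is the Taylor expansion argument of [MSS] and [DS].

**Theorem 1** *If $\gamma$ satisfies (S), then $Q_n$ is computed with separation $\Omega(n^{-24})$ by a $\gamma$-circuit of depth 2 with two gates, whose weights and thresholds are $O(1)$. Three gates suffice if wires may not skip a level.*

**Proof:** The interval contains a point $a$ where $\gamma_1=\gamma'(a)$ and $\gamma_2=\gamma''(a)/2$ are both nonzero. Let $\varepsilon=\varepsilon_0n^{-12}$ for a small constant $\varepsilon_0>0$, and put $\xi=\varepsilon X$ and $\upsilon=\varepsilon^2(Y-\frac12)$. Let $Z$ be either of the expressions

$$\gamma(a+\xi)-\gamma(a)-\gamma_1\xi-\gamma_2\upsilon,\qquad 
\tfrac12\gamma\big(a+\xi-\tfrac{\gamma_2}{\gamma_1}\upsilon\big)+\tfrac12\gamma\big(a-\xi-\tfrac{\gamma_2}{\gamma_1}\upsilon\big)-\gamma(a).$$

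The first uses one gate and direct wires from the inputs. The second uses two gates and no direct wires. In both cases Taylor's formula gives

$$Z/\gamma_2=\xi^2-\upsilon+O(\varepsilon^3n^{12})=\varepsilon^2\big(X^2-Y+\tfrac12+O(\varepsilon_0)\big).$$

For small $\varepsilon_0$ this is at least $\varepsilon^2/4$ if $Q_n=1$, and at most $-\varepsilon^2/4$ otherwise. The output gate computes $\gamma(a+Z/(\gamma_1\gamma_2))$. For small $\varepsilon_0$ its argument stays in a neighborhood of $a$ on which $\gamma'/\gamma_1\ge\frac12$. Hence $t_C=\gamma(a)$ gives separation $\varepsilon^2/8$. □

## 3 BOOLEAN THRESHOLD CIRCUITS NEED POLYNOMIALLY MANY GATES

**Theorem 2** *There is an absolute constant $c$ such that, for all $d\ge2$ and all $n=2^\nu\ge2$, every boolean threshold circuit of depth at most $d$ (with unrestricted weights and thresholds) that computes $Q_n$ has at least*

$$\frac{n^{1/(d-1)}}{c\,\log^8n}$$

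*gates.*

We will show that any $s$ gates can be made constant by a substitution that turns $Q_n$ into $Q_m$, where $m$ is of order $n/(s\log^8n)$. In section 3.1 we study distributions whose density is a product of quadratic polynomials in the weighted sums of the gates. Such a distribution controls each gate over a limited range of magnitudes. In section 3.2 we adapt these ranges in $O(\log n)$ stages, and obtain a point far from all thresholds (Lemma 2). In section 3.3 we apply this to a set of inputs that lies on a tangent of the parabola $Y=X^2$.

### 3.1 Distributions with a Polynomial Density

Let $\Omega$ be a product of finitely many nonempty sets, each of size at most $q$. A function $L:\Omega\to\mathbb R$ is *additive* if $L(z)=c+\sum_i\varphi_i(z_i)$. We write $\mathrm{osc}_i(L)=\max\varphi_i-\min\varphi_i$.

Products of affine functions are a standard tool for hyperplane covers of the cube (see [LR]). Here we use complex factors, whose arguments detect small changes.

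**Lemma 1** *Let $L_1,\dots,L_D$ be additive, let $\tau_1,\dots,\tau_D\ge0$, and let $M\ge16$ be an integer. Assume that*

$$W=\prod_{l=1}^D(L_l^2+\tau_l^2)^M$$

*is positive on $\Omega$, and let $\mu$ be the distribution proportional to $W$. Call coordinate $i$ unstable at $z$ if for some $l$*

$$|L_l(z)|\le\tau_l\quad\text{and}\quad \mathrm{osc}_i(L_l)>16\tau_l/M .$$

*Then the expected number of unstable coordinates under $\mu$ is at most $4qDM$.*

**Proof:** Put $\Lambda_l=L_l+\sqrt{-1}\,\tau_l$. Choose $e_1,\dots,e_D$ independently and uniformly from $\{0,\dots,M\}$, and set

$$F=\prod_l\Lambda_l^{e_l}\,\overline{\Lambda_l}^{\,M-e_l}.$$

For every choice, $|F|^2=W$, and $F$ is a sum of functions of at most $DM$ coordinates each. Let $z$ be uniform on $\Omega$, and let $z^{(i)}$ arise from $z$ by resampling coordinate $i$. Expand $F$ in a product of orthonormal bases, each containing the constant 1. Then $E|F(z)-F(z^{(i)})|^2$ is twice the sum of the squared moduli of the coefficients of those basis functions that depend on coordinate $i$. Therefore

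$$\sum_iE\,|F(z)-F(z^{(i)})|^2\le2DM\cdot E\,W(z).\tag{1}$$

Now let $i$ be unstable at $z$ because of $l$. Then $\tau=\tau_l>0$, since $W(z)>0$. Some $z'$ differs from $z$ only in coordinate $i$ and has $u=|L_l(z)-L_l(z')|>8\tau/M$. The angle $\theta$ between $\Lambda_l(z)$ and $\Lambda_l(z')$ satisfies

$$|\sin\theta|=\frac{\tau u}{|\Lambda_l(z)|\,|\Lambda_l(z')|}\ge\frac{\tau u}{\sqrt2\tau(\sqrt2\tau+u)}\ge\frac2M .$$

The average of $F(z)\overline{F(z')}$ over the exponents equals $\sqrt{W(z)W(z')}$ times a product of $D$ numbers of modulus at most 1. The $l$-th of these has modulus

$$\Big|\frac1{M+1}\sum_{e=0}^M\exp\big(\sqrt{-1}\,(2e-M)\theta\big)\Big|\le\frac1{(M+1)|\sin\theta|}\le\frac12 .$$

So the average of $|F(z)-F(z')|^2$ is at least $W(z)+W(z')-\sqrt{W(z)W(z')}\ge W(z)/2$. Given $z$, we have $z^{(i)}=z'$ with probability at least $1/q$. Averaging (1) over the exponents proves the lemma. □

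### 3.2 A Point Far from All Thresholds

**Lemma 2** *There are absolute constants $c_1,n_0$ with the following property. Let $n=2^\nu\ge n_0$, and let $\Omega$ be a product of at most $n$ sets of size at most $q$. Let $L_1,\dots,L_s$, with $1\le s\le n$, be additive functions with $1\le|L_j|\le2^{n^2}$ on $\Omega$. Then for every integer $M\ge16$ there are a point $z\in\Omega$ and a set $B$ of at most $c_1qsM\nu^5$ coordinates such that*

$$\mathrm{osc}_i(L_j)\le\frac{32\,|L_j(z)|}{M}\qquad\text{for all } j \text{ and all } i\notin B .$$

This would follow from Lemma 1 if we could afford a factor $L_j^2+\tau^2$ for every power of two $\tau$ in the range of $|L_j|$. We can afford only polylogarithmically many factors for each $j$, so we put most of them near the top of the range. If $|L_j|$ falls far below the top, we fix the coordinates with a large effect on $L_j$ and move the factors down. This changes the distribution, and other functions may now become small. The main task is to show that the process stops quickly. Fixing coordinates to cope with weights of many magnitudes is familiar from [YY], and an iteration with a shrinking set of exceptional hyperplanes also occurs in [X].

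**Proof:** *Parameters.* Put

$$T=3\nu+1,\qquad K=32T^2,\qquad r=K(\nu+2),\qquad R=Tr .$$

Let $A$ consist of $0,1,\dots,R$ and of all numbers $R(1+1/K)^u\le n^2$ with $u\in\mathbb N$. Then $|A|=O(\nu^4)$, and we take $n_0$ so large that $|A|\le n$. For $\delta\in[0,n^2]$, the largest $a\in A$ with $a\le\delta$ satisfies

$$\delta-a\le1+a/K.\tag{2}$$

Put $\kappa=\lceil|A|/T\rceil$ and $k=2T\kappa$, so that $K\le k=O(\nu^4)$. Put $r_t=(t+\frac12)r$. For $1\le t\le T$, let $A_t$ be the multiset consisting of $A$ and of $\kappa$ further copies of each of $r_t,\dots,r_{T-1}$. Then $|A_t|\le k$. Define

$$g(u)=\log_4(1+4^u),\qquad G_t(\delta)=\sum_{a\in A_t}g(\delta-a).$$

The function $g$ is convex, with $0<g'<1$ and $\max(u,0)\le g(u)\le4^u$. Hence $G_t$ is convex, increasing and $k$-Lipschitz.

*Stages.* Stage $t$ consists of a product set $\Omega_t\subseteq\Omega$, obtained by fixing some coordinates, and of numbers $h_j\le n^2$ such that $|L_j|\le2^{h_j}$ on $\Omega_t$. We start with $\Omega_1=\Omega$ and $h_j=n^2$. For $z\in\Omega_t$ put

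$$\delta_j(z)=h_j-\log|L_j(z)|\in[0,n^2].$$

Let $\mu_t$ be the distribution on $\Omega_t$ proportional to

$$W_t=\prod_{j=1}^s\big(L_j^{2k}\,4^{G_t(\delta_j)}\big)^M .$$

We have $L_j^2\,4^{g(\delta_j-a)}=L_j^2+4^{h_j-a}$. So $W_t$ has the form required in Lemma 1, with $D=sk$: the function $L_j$ occurs with $\tau=2^{h_j-a}$ for each $a\in A_t$, and $k-|A_t|$ times with $\tau=0$.

Call $j$ *deep* at $z$ in stage $t$ if $\delta_j(z)>tr$. The *pattern* $\pi_t(z)=(a_1,\dots,a_s)$ is defined as follows. If $j$ is not deep, then $a_j=0$. If $j$ is deep, then $a_j$ is the largest element of $A$ not exceeding $\delta_j(z)$; in this case $a_j\ge r$.

For a pattern $\pi$ put $|\pi|=\sum_ja_j$. Let $B(\pi)$ be the set of unfixed coordinates $i$ such that $\mathrm{osc}_i(L_j)>2^{h_j-a_j}$ for some $j$ with $a_j\neq0$. Since $M\ge16$, all coordinates in $B(\pi_t(z))$ are unstable at $z$.

Let $z$ have pattern $\pi$ with $b$ nonzero entries. We call $z$ *typical* if

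a. at most $16qskM$ coordinates are unstable at $z$, and

b. either $b=0$, or the $\mu_t$-probability of the pattern $\pi$, conditioned on agreement with $z$ on $B(\pi)$, is at least $n^{-4b}$.

By Lemma 1 and Markov's inequality, condition a fails with probability at most $\frac14$. For a fixed pattern $\pi$ with $b\ge1$ nonzero entries, the probability that $\pi_t(z)=\pi$ and condition b fails is at most $n^{-4b}$; this follows by summing over the assignments to $B(\pi)$. There are at most $(s|A|)^b\le n^{2b}$ such patterns. So condition b fails with probability at most $\sum_{b\ge1}n^{-2b}\le\frac14$. Thus in every stage the typical points have probability at least $\frac12$.

**Claim.** *Let $t<T$, and let $z_t$ be typical in stage $t$ with pattern $\pi\ne0$. Then there is a stage $t+1$, in which the newly fixed coordinates are those of $B(\pi)$, with a typical point $z_{t+1}$ such that $|\pi_{t+1}(z_{t+1})|\le|\pi|/2$.*

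To prove the Claim, let $J=\{j:a_j\ne0\}$ and $b=|J|$. Obtain $\Omega_{t+1}$ by fixing $B(\pi)$ as in $z_t$. For $j\in J$, the value $|L_j(z_t)|$ and the oscillation of $L_j$ in each remaining coordinate are at most $2^{h_j-a_j}$. So $|L_j|\le(n+1)2^{h_j-a_j}$ on $\Omega_{t+1}$. We may therefore lower $h_j$ by

$$\Delta_j=a_j-\nu-1>0\quad(j\in J),\qquad\Delta_j=0\quad(j\notin J).$$

This defines stage $t+1$. Write $\delta'_j=\delta_j-\Delta_j\ge0$ for the new values of $\delta_j$.

We have $G_t(\delta)-G_{t+1}(\delta)=\kappa g(\delta-r_t)$. Hence on $\Omega_{t+1}$ the function $W_{t+1}$ is a constant multiple of $W_t\,4^{-MU}$, where

$$U=\sum_j\big[G_t(\delta'_j+\Delta_j)-G_t(\delta'_j)-G_t(\Delta_j)+G_t(0)\big]+\kappa\sum_jg(\delta'_j-r_t).$$

Each bracket is nonnegative by convexity. If $j$ is deep in stage $t+1$, then $\delta'_j>(t+1)r$, and so $\delta'_j-r_t\ge\delta'_j/(2T)$. Therefore

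$$U(z)\ge\frac{\kappa}{2T}\,|\pi_{t+1}(z)|\qquad\text{for all }z\in\Omega_{t+1}.\tag{3}$$

Next we bound $U$ from above on $\mathcal E=\{z\in\Omega_{t+1}:\pi_t(z)=\pi\}$. For $j\notin J$ the bracket vanishes, and $g(\delta'_j-r_t)\le g(-r/2)\le2^{-r}$. For $j\in J$ the bracket is at most $k\delta'_j$, and $g(\delta'_j-r_t)\le\delta'_j+2^{-r}$. Moreover, (2) and $a_j\ge r$ give

$$\delta'_j\le a_j/K+\nu+2\le2a_j/K\qquad(j\in J).$$

Since $\kappa\le k/2$ and $s\kappa2^{-r}\le1$, we obtain

$$U\le u_0:=3k|\pi|/K+1\qquad\text{on }\mathcal E .$$

Condition b says that $\mu_t(\mathcal E\mid\Omega_{t+1})\ge4^{-2\nu b}$. Consequently

$$\mu_{t+1}(U>u_0+2\nu b+1)\le\frac{4^{-M(u_0+2\nu b+1)}}{4^{-2\nu b}\,4^{-Mu_0}}\le\frac14 .$$

So some typical point $z_{t+1}$ of stage $t+1$ has $U(z_{t+1})\le u_0+2\nu b+1$. Because $2\nu b+2\le rb\le|\pi|\le k|\pi|/K$, this is at most $4k|\pi|/K$. Now (3) yields

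$$|\pi_{t+1}(z_{t+1})|\le\frac{8Tk}{\kappa K}\,|\pi|=\frac{|\pi|}2 ,$$

and the Claim is proved.

*Conclusion.* Start with any typical $z_1$. Its pattern has $|\pi|\le sn^2\le n^3$. Apply the Claim as long as the pattern is nonzero. A nonzero pattern has $|\pi|\ge r>1=n^3/2^{T-1}$. Hence we reach, in some stage $t\le T$, a typical point $z=z_t$ with pattern 0.

At this point $\delta_j(z)\le R$ for all $j$. So $a=\lfloor\delta_j(z)\rfloor$ belongs to $A$, and $\tau=2^{h_j-a}$ satisfies $|L_j(z)|\le\tau\le2|L_j(z)|$. Let $B$ consist of the fixed coordinates and those that are unstable at $z$. For $i\notin B$ we get $\mathrm{osc}_i(L_j)\le16\tau/M\le32|L_j(z)|/M$. Every fixed coordinate was unstable at the typical point chosen in an earlier stage. Thus $|B|\le16qskMT=O(qsM\nu^5)$. □

### 3.3 Restricting along a Tangent

A *projection* replaces each input variable by a constant or by a new variable. Several inputs may receive the same new variable. Projections do not increase the size or depth of a boolean threshold circuit.

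**Lemma 3** *There is an absolute constant $c_2\ge1$ with the following property. Let $n=2^\nu$ and $m$ be powers of two with $n\ge m\ge2$, let $s\ge1$, and assume $n\ge c_2\,s\,m\,\nu^8$. For any $s$ boolean threshold gates on the inputs of $Q_n$, some projection turns $Q_n$ into $Q_m$ and makes all these gates constant.*

**Proof:** By taking $c_2$ large we may assume that $n$ is large. A threshold function of $N$ bits has a representation with integer weights and threshold of absolute value $2^{O(N\log N)}$ [Mu]. After doubling and adding 1, gate $j$ is given by the sign of an affine function $L_j$ with $1\le|L_j|\le2^{n^2}$ on all inputs.

A *state* of a group is an assignment to its bits. For integers $|\xi|<n^3$ and $|\upsilon|<n^7$, let $\langle\xi,\upsilon\rangle$ be the following state, in which the two numerals have the values $\xi$ and $\upsilon$. A nonnegative value is written in binary on the bits $u_b$. For a negative value, its absolute value is written on the bits $u''_b$. All other bits are 0. We declare $n/2$ groups *active* and the others *passive*.

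**Step 1: The point of tangency.** Consider an active group $i$ and a gate $j$. Let $\alpha_{ji}$ be the coefficient in $L_j$ of the highest bit $u_{3\nu-1}$ of the $x$-numeral, divided by its place value. Define $\beta_{ji}$ in the same way from the bit $u_{7\nu-1}$ of the $y$-numeral. For an integer $X_0\in[0,n^4/4)$, call group $i$ *generic* if

$$|\alpha_{ji}+2X_0\beta_{ji}|\ge n^3m\,|\beta_{ji}|\qquad\text{for all }j.\tag{4}$$

For fixed $i$ and $j$, at most $n^3m$ integers $X_0$ violate this inequality. So for random $X_0$ a given group fails to be generic with probability at most $4sm/n\le\frac12$. Fix $X_0$ such that at least $n/4$ active groups are generic.

Assign constants to the passive groups so that their $x$-numerals sum to $X_0$ and their $y$-numerals sum to $X_0^2$. This is possible because $X_0\le\frac n2(n^3-1)$ and $X_0^2\le\frac n2(n^7-1)$.

**Step 2: A product space on the tangent.** Put $\eta=nm^2$. We allow each active group the following $30\nu$ states:

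- the zero state;
- the *tangent state* $\langle\eta,2X_0\eta\rangle$;
- for either numeral and each $b$ for which these bits exist, the states whose set of ones is $\{u_b,u''_b\}$, $\{u'_b,u''_b\}$ or $\{u_b,u'_b,u''_{b+1}\}$.

In every allowed state other than the tangent state, both numerals have value 0.

The $L_j$ are additive on the product of these sets of states. Apply Lemma 2 with $q=30\nu$ and $M=160000\,m\nu^2$. We obtain a point $z$ and a set $B$ of $O(sm\nu^8)$ groups such that

$$\mathrm{osc}_i(L_j)\le e_j:=\frac{|L_j(z)|}{5000\,m\nu^2}\qquad\text{for all }j\text{ and all }i\notin B .$$

For large $c_2$ we have $|B|\le n/8$. Call the generic groups outside $B$ *good*. There are at least $n/8\ge31m\nu$ good groups.

**Step 3: Small values in a good group have little effect.** Fix a good group and a gate, and write $e,\alpha,\beta$ for $e_j,\alpha_{ji},\beta_{ji}$. The *weight* of a state is the sum of the coefficients in $L_j$ of its ones. The zero state is allowed, so every allowed state has weight at most $e$ in absolute value.

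Let $v_b,v'_b,v''_b$ be the coefficients of the bits of the $x$-numeral. The identity

$$2v_b-v_{b+1}=(v_b+v''_b)-(v'_b+v''_b)+(v_b+v'_b+v''_{b+1})-(v_{b+1}+v''_{b+1})$$

gives $|2v_b-v_{b+1}|\le4e$. Downward induction from the highest digit yields $|v_b-2^b\alpha|\le4e$, and hence $|v''_b+2^b\alpha|\le5e$. The same holds for the $y$-numeral, with $\beta$ in place of $\alpha$. A state $\langle\xi,\upsilon\rangle$ has at most $10\nu$ ones, so

$$\big|\mathrm{weight}\langle\xi,\upsilon\rangle-\alpha\xi-\beta\upsilon\big|\le50\nu e.\tag{5}$$

For the tangent state this gives $\eta\,|\alpha+2X_0\beta|\le51\nu e$. By (4) we get $n^4m^3|\beta|\le51\nu e$. Since $m^3\le\eta/2$ and $2X_0\le n^4/2$, we also get

$$m^3|\alpha|\le m^3|\alpha+2X_0\beta|+2X_0m^3|\beta|\le51\nu e .$$

Call a state $\langle\xi,\upsilon\rangle$ *small* if $|\xi|\le m^3$ and $|\upsilon|\le n^4m^3$. By (5), the weight of a small state is at most $152\nu e$ in absolute value. So replacing an allowed state of a good group by a small state changes $L_j$ by at most $153\nu e_j$. Since $31m\nu\cdot153\nu e_j<|L_j(z)|$, we have shown:

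($*$) *If in $z$ at most $31m\nu$ good groups are put into arbitrary small states, then no gate changes its output.*

**Step 4: The projection.** Select one good group for each of the $30m\log m$ variables of $Q_m$, and $m$ further good groups. All other active groups keep their state from $z$. Suppose that $t$ of these other groups are in the tangent state, and put

$$X_1=X_0+t\eta\le n^4/4+n^2m^2/2\le n^4/2 .$$

The unselected groups, including the passive ones, contribute $X_1$ to $X$. Their contribution to $Y$ is $X_0^2+2X_0t\eta=X_1^2-t^2\eta^2$.

We have $t^2\eta^2\le n^4m^4$. So the $m$ further groups can be put into small states $\langle0,\upsilon\rangle$ whose values $\upsilon$ sum to $t^2\eta^2$. The constant contributions to $X$ and $Y$ are now $X_1$ and $X_1^2$.

Let $\zeta$ be a variable of $Q_m$ with place value $p$. If $\zeta$ belongs to an $x$-numeral, then $|p|<m^3$, and we associate with $\zeta$ the state $\langle p,2X_1p\rangle$. If it belongs to a $y$-numeral, then $|p|<m^7$, and we associate with it the state $\langle0,p\rangle$. Both states are small. In the group selected for $\zeta$, substitute $\zeta$ for the ones of the associated state, and 0 for all other bits.

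For either value of $\zeta$ its group is in a small state. By ($*$), all $s$ gates are constant under this projection. Let $X'$ and $Y'$ be the two sums in the definition of $Q_m$. Then

$$X=X_1+X',\qquad Y=X_1^2+2X_1X'+Y' ,$$

and therefore $X^2-Y=X'^2-Y'$. □

**Proof of Theorem 2:** First, $Q_m$ is not a threshold function for any $m\ge2$. Indeed, by fixing all but two bits $\zeta_1,\zeta_2$ we can arrange $X=\zeta_1-\zeta_2$ and $Y=1$, and then $Q_m=\zeta_1\oplus\zeta_2$.

Let a circuit of size $s$ and depth at most $d$ compute $Q_n$. Let $\rho$ be the least power of two with $\rho\ge c_2s\nu^8$, and assume $n\ge2\rho^{d-1}$. Apply Lemma 3 to the gates on level one, and absorb the resulting constants into the thresholds of the other gates. We obtain a circuit for $Q_{n/\rho}$ of size at most $s$ and smaller depth. After at most $d-1$ such steps, a single gate computes $Q_m$ for some $m\ge2$. This is impossible. Hence

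$$n<2\rho^{d-1}\le(4c_2s\nu^8)^{d-1}.\qquad\square$$

**Corollary 1** *Consider circuits whose output gate is a boolean threshold gate, and whose other gates have piecewise linear (not necessarily continuous) gate functions with at most $P\ge1$ breakpoints. In depth $d$, with unrestricted weights, they need at least $n^{1/(d-1)}/(2cP\log^8n)$ gates to compute $Q_n$. In particular this applies to ReLU nets.*

**Proof:** For each gate on level one and each of its breakpoints, consider the two tests whether the weighted sum is at least, respectively at most, the breakpoint. Apply Lemma 3 to these tests, of which there are at most $2Ps$. Every gate on level one becomes an affine function of the new variables and can be absorbed into its successors. Continue as before. □

**Remark 1** The sigmoid circuits of [MSS] have separation $\Omega(1/N^2)$. A polynomial gap persists under this stricter requirement. Pad $Q_n$ with dummy variables to $N=n^{12}$ inputs. Then Theorem 1 gives separation $\Omega(1/N^2)$, and Theorem 2 gives the lower bound $\Omega(N^{1/(12(d-1))}/\log^8N)$. □

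## 4 A MATCHING SIMULATION

**Theorem 3** *Fix integers $k,c\ge1$ and $d\ge2$, and fix $\varepsilon>0$. Suppose that $f:\{0,1\}^N\to\{0,1\}$ is computed with separation $N^{-c}$ by a $\sigma$-circuit with at most $k$ gates, whose weights and thresholds have absolute value at most $N^c$. Then $f$ has a boolean threshold circuit of depth at most $d$ and size $O(N^{1/(d-1)+\varepsilon})$.*

The proof combines two known techniques. The first is the extraction of one digit per level, used for symmetric functions in [SRK1].

**Lemma 4** *Let $d,E\ge2$ and $D\ge1$ be integers. Let $S_1,\dots,S_r$ be affine functions of the input bits with values in $\{0,\dots,E^{d-1}-1\}$, and let $p$ be a real polynomial of degree at most $D$. Then the predicate $p(S_1,\dots,S_r)\ge0$ has a boolean threshold circuit of depth at most $d$ and size at most*

$$2DE\binom{r(d-1)+D}{D}.$$

**Proof:** Write each $S=S_l$ in base $E$ as $S=\sum_{v=1}^{d-1}a_vE^{d-1-v}$. For $v\le d-2$, the digit $a_v$ is the sum of the outputs of the $E-1$ gates on level $v$ that test

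$$S-\sum_{w<v}a_wE^{d-1-w}\ge\theta E^{d-1-v}\qquad(\theta=1,\dots,E-1).$$

The last digit is an affine function of $S$ and the other digits. So all $r(d-1)$ digits are affine functions of the inputs and of gates on levels at most $d-2$.

Regard $p$ as a polynomial in the digits, and apply to each monomial the polarization identity

$$y_1\cdots y_e=\frac1{e!}\sum_{I\subseteq\{1,\dots,e\}}(-1)^{e-|I|}\Big(\sum_{i\in I}y_i\Big)^e .$$

This writes $p$ as a sum of functions, each of which depends only on one sum $V$ of at most $D$ digits (repetitions allowed). There are at most $\binom{r(d-1)+D}{D}$ such sums, and each takes values in $\{0,\dots,DE\}$. Every function of $V$ is an affine combination of the tests $V\ge\theta$ for $\theta=1,\dots,DE$. Put these tests on level $d-1$. One more gate decides whether $p\ge0$. Counting the gates gives the stated bound. □

The second technique is rational approximation of the gate function, as in [PS] and [SRK2]. We include a short proof of the estimate that we need.

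**Lemma 5** *For $H\ge2$ there is a rational function of degree $O(\log^3H)$ that has no pole in $[-H,H]$ and differs from $\sigma$ by at most $1/H$ on this interval.*

**Proof:** By Newman's theorem [N], $|x|$ can be approximated on $[-1,1]$ with error $e^{-\Omega(\sqrt\ell)}$ by a rational function of degree $\ell$. After scaling and shifting we get a rational function $a$ of degree $O(\log^2H)$ with $|x|\le a(x)\le|x|+1$ on $[-H,H]$. Put $u_\pm=(a(x)\pm x)/2\ge0$. Then

$$\sigma(x)=\frac{e^{-u_-}}{e^{-u_-}+e^{-u_+}},$$

and the denominator is at least $e^{-1/2}$.

Let $E_\ell(u)=\sum_{i\le\ell}u^i/i!$. As in [CMV], we have $0\le1/E_\ell(u)-e^{-u}\le2^{-\ell}$ for $u\ge0$. Indeed, for $j>\ell$ the coefficient of $u^j/j!$ in $e^uE_\ell(u)$ is $\sum_{i\le\ell}\binom ji\ge2^\ell$, so that $e^u-E_\ell(u)\le2^{-\ell}e^uE_\ell(u)$. Replacing $e^{-u_\pm}$ by $1/E_\ell(u_\pm)$ therefore changes the quotient by at most $e^{1/2}2^{-\ell}$. Take $\ell=\lceil\log H\rceil+1$. □

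**Proof of Theorem 3:** Let $H=N^{c'}$ for a large integer constant $c'$. Round all weights on wires from the inputs to multiples of $1/(NH)$, and replace $\sigma$ by the rational function of Lemma 5. Number the gates in topological order. Since $\sigma$ is bounded and 1-Lipschitz, induction shows that all weighted sums stay in $[-H,H]$, and that the output of gate $l$ changes by at most $(kN^c+2)^l/H$. For large $c'$ this is less than the separation.

The new circuit reads the input only through at most $k$ linear forms with polynomially bounded integer coefficients. Clearing denominators gate by gate, we write its output as $P_1/P_2$. Here $P_1$ and $P_2$ are polynomials of degree $(\log N)^{O(1)}$ in these forms, and $P_2$ vanishes on no boolean input. Thus $f=1$ if and only if $(P_1-t_CP_2)P_2\ge0$.

Expand the absolute values of the coefficients of the forms in base $\lceil N^\varepsilon\rceil$. Each form becomes a linear combination of $O(1)$ forms with integer coefficients of absolute value at most $N^\varepsilon$. After adding constants, the latter take integer values in $[0,N^{1+\varepsilon}]$. Now apply Lemma 4 with $r=O(1)$, $D=(\log N)^{O(1)}$ and $E=O(N^{(1+\varepsilon)/(d-1)})$. The resulting size is $N^{(1+\varepsilon)/(d-1)}(\log N)^{O(1)}$. Since $\varepsilon$ is arbitrary, the theorem follows. □

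**Corollary 2** *Fix $d\ge2$, $k\ge2$ and $c\ge24$. Among the functions of $N$ bits that satisfy the hypothesis of Theorem 3, the largest number of gates required by boolean threshold circuits of depth $d$ is*

$$N^{\frac1{d-1}\pm o(1)}.$$

**Proof:** The upper bound is Theorem 3. For the lower bound take the largest $n=2^\nu$ with $30n\nu\le N$, pad $Q_n$ to $N$ inputs, and apply Theorems 1 and 2. □

**Remark 2** For $Q_n$ itself, Theorem 2 is tight up to polylogarithmic factors even when $d$ grows with $n$. For each of the $10\nu$ digit positions, the sum of $u_b+u'_b-u''_b+1$ over all groups lies in $\{0,\dots,3n\}$, and $X^2-Y$ is a quadratic polynomial in these sums. Lemma 4 gives circuits of depth $d$ and size $O(d^2n^{1/(d-1)}\log^2n)$. In particular, polylogarithmically many gates suffice in depth $O(\log n)$. □
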